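# Identifying the Bayes Classifier from Its Partial Risks on Multiple Unlabeled Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-class classifier can be trained from unlabeled datasets with known class priors by holding its *partial risks* near those of the Bayes classifier. We ask whether these target values single out the Bayes classifier. More specifically, we allow the class-prior matrix to have any rank, and compare the class overlap that partial risks tolerate with the overlap that any method can tolerate. We first show that the two differ, already for six classes and three datasets. We then prove that their ratio is at most $\min\{2\ln K,\sqrt{2M}\}$ for $K$ classes and $M$ datasets, and that neither term can be improved in order. A stable version of the result bounds the classification error by the partial risk regularizer, with a constant of optimal order. It also gives a non-negative risk estimator whose error bound does not depend on the conditioning of the class-prior matrix. The proofs rest on a geometric fact: in any finite-dimensional normed space, $K$ unit balls whose centers are more than $4\ln K$ apart can be separated by one multi-class linear classifier.

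## 1. Introduction

Class labels are often unavailable even when the class proportions of several populations are known. A classifier can then be trained from multiple unlabeled (U) sets by *risk rewriting*, which expresses the classification risk through the U distributions (Lu et al., 2019). Tang et al. (2022) developed this approach for $K$ classes. They wrote the risk as a combination of *partial risks*, one for each U set and class. They then proposed *partial risk regularization* (PRR), which holds each partial risk near a *flood level* in the sense of Ishida et al. (2020). Their levels are the partial risks of the Bayes classifier, evaluated for separable classes.

In this paper, we study the converse of that choice. *If an oracle supplied the exact partial risks of the Bayes classifier, would a classifier that attains them have to be the Bayes classifier?* When the class-prior matrix has full column rank, risk rewriting answers yes. However, this needs at least $K$ sets, and the resulting bounds diverge as the matrix approaches a rank-deficient one. Flood levels are meaningful at every rank.

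Earlier work leaves this question open. Unbiased corrections require a left inverse (van Rooyen and Williamson, 2018). Wang et al. (2020) dispensed with invertibility for deterministic labels. For low-dimensional label embeddings, Zhang and Scott (2023) gave a sufficient noise condition in terms of coherence. Nueve et al. (2024) proved that every polytope embedding tolerates some positive noise, with explicit levels for particular polytopes. These two works decode a regression estimate and do not address what the partial risks of a classifier determine. Proportion matching is known to fail when the best classifier does not reproduce the true proportions (Scott and Zhang, 2020; Li et al., 2024), but ideal flood levels remove that cause of failure.

We find a second cause and determine its worst-case size. Let $\tau_{\rm id}$ be the noise level up to which the U distributions determine the Bayes classifier, and $\tau_{\rm fl}$ the level up to which its partial risks do. We prove

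$$\frac{\tau_{\rm id}}{\min\{2\ln K,\sqrt{2M}\}}\le\tau_{\rm fl}\le\tau_{\rm id},$$

and we construct class priors attaining each of the orders $\ln K$ and $\sqrt M$. Below $\tau_{\rm fl}$ the oracle is unnecessary, since one fixed weighting of the partial risks is minimized only by the Bayes classifier.

The square-root bound follows from Euclidean geometry. The logarithmic bound comes from a connection with the *localization of electrical flows*, introduced by Schild et al. (2018) and made sharp for undirected graphs by Gurel-Gurevich et al. (2026). The idea of bounding heat-kernel gradients by entropy is borrowed from the latter work, as we recall it. We need a version for non-reversible chains with an error term, which we prove in full.

Section 2 formulates the question, and Section 3 compares the two thresholds. Section 4 gives stability and estimation error bounds. Section 5 presents the lower bounds, and Section 6 concludes. Proofs are in the appendices.

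## 2. From Partial Risk Regularization to Identification

Let $K\ge2$, and let the input space $\mathcal X$ be a Euclidean set with non-empty interior. We fix test priors $\pi_k>0$ and a row-stochastic matrix $\Theta=(\theta_{m,k})\in\mathbb R^{M\times K}$. A *problem* is a choice of class-conditional densities $p_1,\dots,p_K$. It determines the test density $p=\sum_k\pi_kp_k$, the posteriors $\eta_k=\pi_kp_k/p$, and the U densities $q_m=\sum_k\theta_{m,k}p_k$.

For a classifier $g:\mathcal X\to[K]$, the risk and the zero-one partial risks are

$$R(g)=\Pr(g(x)\ne y),\qquad R_{m,k}(g)=\Pr_{x\sim q_m}(g(x)\ne k).$$

Probabilities without a subscript refer to the test distribution. We write $\boldsymbol R_k(g)=(R_{m,k}(g))_{m\in[M]}$. The PRR regularizer is

$$R_{\rm reg}(g)=\sum_{m,k}\lambda_{m,k}\,|R_{m,k}(g)-b_{m,k}|.$$

The *ideal* flood levels are $b_{m,k}=R_{m,k}(g^\star)$, where $g^\star=\arg\max_k\eta_k$. For separable classes they equal $1-\theta_{m,k}$ (Tang et al., 2022).

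In place of full column rank, we assume throughout that

$$c^\top\Theta=\pi^\top\quad\text{for some }c\in\mathbb R^M. \tag{1}$$

Full column rank implies (1). It also holds if the test distribution is a mixture of the U distributions, and it can always be arranged by adding a U set of test inputs.

Put $a_k=(\theta_{m,k}/\pi_k)_{m\in[M]}$ and $P=\operatorname{conv}\{a_1,\dots,a_K\}$. By (1), $c^\top a_k=1$, so $P$ has dimension $r-1$, where $r=\operatorname{rank}\Theta$. We assume that the $a_k$ are distinct, since otherwise even separable classes cannot be identified. The density ratios $z(x)=(q_m(x)/p(x))_m$ satisfy

$$z(x)=\sum_k\eta_k(x)a_k,\qquad \boldsymbol R_k(g)=\boldsymbol 1-\mathbb E_p[z(x)I(g(x)=k)]. \tag{2}$$

For $0\le\tau<1$, a problem has *noise at most $\tau$* if $\max_k\eta_k(x)\ge1/(1+\tau)$ almost surely. This is the bounded-noise condition of Massart and Nédélec (2006), written in terms of odds. It implies

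$$z(x)\in S_{g^\star(x)},\qquad\text{where}\quad S_k=\frac{a_k+\tau P}{1+\tau}.$$

## 3. Identification from Partial Risks

In this section, we describe both thresholds geometrically and then compare them.

### 3.1 Two Noise Thresholds

**Definition 1.** A level $\tau\in[0,1)$ is *identifiable* if any two problems with noise at most $\tau$ and the same $q_1,\dots,q_M$ have the same Bayes classifier. It is *floodable* if, in every problem with noise at most $\tau$, only $g^\star$ attains all ideal flood levels. Classifiers that agree almost surely are regarded as equal. The suprema of the identifiable and the floodable levels are denoted by $\tau_{\rm id}$ and $\tau_{\rm fl}$.

On the span of the $a_k$, define

$$\|v\|_P=\tfrac12\min\Big\{\|\xi\|_1:\sum_k\xi_ka_k=v\Big\},\qquad \Delta_P=\min_{j\ne k}\|a_j-a_k\|_P.$$

An *exchange* consists of weights $F_{jk}\ge0$ for $j\ne k$, summing to one, and points $z_{jk}\in S_j$. Its *residuals* are

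$$D_k=\sum_lF_{kl}z_{kl}-\sum_jF_{jk}z_{jk}.$$

It is *balanced* if all residuals vanish.

Exchanges describe departures from $g^\star$. Suppose that the noise is at most $\tau$ and $\rho=\Pr(g\ne g^\star)>0$. Take $F_{jk}=\Pr(g^\star=j,g=k)/\rho$, and let $z_{jk}$ be the mean of $z(x)$ on this event. Then (2) gives

$$\boldsymbol R_k(g)-\boldsymbol R_k(g^\star)=\rho D_k. \tag{3}$$

**Theorem 2.** *A level $\tau$ is identifiable if and only if $\tau<\Delta_P$. Hence $\tau_{\rm id}=\Delta_P$. Moreover, the following are equivalent.*

1. *The level $\tau$ is floodable.*
2. *There is $W\in\mathbb R^{M\times K}$ such that, in every problem with noise at most $\tau$, $g^\star$ is the unique minimizer of $R_W(g)=\sum_{m,k}w_{m,k}R_{m,k}(g)$.*
3. *There are $w_1,\dots,w_K\in\mathbb R^M$ with $\langle w_j-w_k,z\rangle>0$ for all $j\ne k$ and $z\in S_j$.*
4. *No exchange is balanced.*

Thus identifiability asks that the $S_k$ be pairwise disjoint. Floodability asks that one multi-class linear classifier separate them (Bennett and Mangasarian, 1994), that is, that they lie inside the cells of a power diagram (Aurenhammer, 1987). The equivalence is a convex duality of a kind familiar in constrained clustering (Brieden and Gritzmann, 2012). Our main concern is the distance between the two conditions.

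### 3.2 Theoretical Analysis

**Theorem 3.** *For all $\Theta$ and $\pi$ as above,*

$$\frac{\tau_{\rm id}}{\Gamma}\le\tau_{\rm fl}\le\tau_{\rm id},\qquad \Gamma=\min\Big\{2\ln K,\ (r-1)\sqrt{2/r}\Big\}.$$

With two U sets, $\Gamma=1$ and nothing is lost. In general $\Gamma\le\min\{2\ln K,\sqrt{2M}\}$.

For the logarithmic bound, we view a balanced exchange as a stationary Markov chain on the classes. The next lemma limits the mean jump length of such a chain.

**Lemma 4.** *Let $F$ be a probability distribution on ordered pairs from a finite set, with loops allowed, whose two marginals both equal $\mu>0$. Let $a_j$ and $u_{jk}$ be arbitrary vectors of norm at most $1/2$ in a normed space. For $\tau\ge0$, put*

$$E_k=\sum_lF_{kl}(a_k+\tau u_{kl})-\sum_jF_{jk}(a_j+\tau u_{jk}).$$

*With $H(\mu)=\sum_k\mu_k\ln(1/\mu_k)$ and $\Lambda=\max_k\ln(1/\mu_k)$, we have*

$$\sum_{j,k}F_{jk}\|a_j-a_k\|\le2\tau H(\mu)+\Big(6\Lambda\sum_k\|E_k\|\Big)^{1/2}.$$

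The lemma also has a purely geometric consequence.

**Corollary 5.** *Let $x_1,\dots,x_K$ have pairwise distances greater than $4\ln K$ in a finite-dimensional normed space. Then there are affine functions $f_1,\dots,f_K$ such that $f_j>f_k$ on the closed unit ball around $x_j$, for all $j\neq k$. For infinitely many $K$, this is false with $(\ln K)/7$ in place of $4\ln K$.*

## 4. Partial Risk Regularization without Matrix Inversion

Flood levels are met only approximately in training. We therefore make Theorem 3 quantitative and derive a finite-sample guarantee.

### 4.1 Stability of the Flood Levels

When $c>0$, the test distribution is the mixture $\sum_mc_mq_m$. In this case we also use

$$\|v\|_c=\tfrac12\sum_mc_m|v_m|,\qquad\Delta_c=\min_{j\ne k}\|a_j-a_k\|_c.$$

Here $\|a_j-a_k\|_c$ is the total variation distance between the distributions of classes $j$ and $k$ over the U sets. It involves only two columns of $\Theta$.

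**Theorem 6.** *Let $(\|\cdot\|,\Delta)$ be $(\|\cdot\|_P,\Delta_P)$ or, if $c>0$, $(\|\cdot\|_c,\Delta_c)$. Put $B=192\ln(2K)/\Delta^2$. In every problem with noise at most $\Delta/(8\ln K)$, every classifier satisfies*

$$\Pr(g\ne g^\star)\le B\sum_k\|\boldsymbol R_k(g)-\boldsymbol R_k(g^\star)\|. \tag{4}$$

*In every problem, with no noise condition,*

$$R(g)\le B\sum_k\|\boldsymbol R_k(g)-(\boldsymbol 1-\theta_{\cdot,k})\|. \tag{5}$$

*For each $\Delta_c\in\{1/4,1/6,1/8,\dots\}$, there are examples with arbitrarily large $K$ in which both inequalities fail for $\|\cdot\|_c$ if $B$ is replaced by $\ln K/(6\Delta_c^2)$.*

For $\|\cdot\|_c$, both right-hand sides equal $\frac B2R_{\rm reg}(g)$ with $\lambda_{m,k}=c_m$. Inequality (4) uses the ideal levels, and (5) uses the levels of Tang et al. (2022). So the regularizer alone bounds the risk, without the unbiased term.

The closest result to (5) that we know is due to Anshu et al. (2019). They showed that a stochastic matrix nearly preserving the uniform and staircase distributions is close to the identity. Inequality (5) is a statement of this kind for general $\Theta$.

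### 4.2 Estimation Error Bound

Suppose that $c>0$ and that we observe $n_m=c_mn$ independent points from each $q_m$. Let $\widehat R_W$ be the empirical version of $R_W$, and let $B=192\ln(2K)/\Delta_c^2$.

**Theorem 7.** *There are weights $0\le w_{m,k}\le Bc_m$, computable from $\Theta$ and $c$ by linear programming, with the following property. Suppose that the noise is at most $\Delta_c/(8\ln K)$ and that a finite model $\mathcal G$ contains $g^\star$. Then, with probability at least $1-\delta$, every minimizer $\widehat g$ of $\widehat R_W$ over $\mathcal G$ satisfies*

$$R(\widehat g)-R(g^\star)\le\Pr(\widehat g\ne g^\star)\le\frac{4B^2\ln(|\mathcal G|/\delta)}{n}.$$

This objective is non-negative and needs no flood levels. The bound of Tang et al. (2022) needs neither low noise nor $g^\star\in\mathcal G$, but it requires full column rank and grows with the entries of $\Theta^\dagger$. Theorem 7 depends on $\Theta$ only through $\Delta_c$ and $\ln K$.

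## 5. Limits of Partial Risks

In this section, we show that the loss in Theorem 3 occurs.

### 5.1 A Small Example

Let $\pi$ be uniform and

$$\Theta=\frac1{12}\begin{pmatrix}6&0&0&3&2&1\\0&6&0&1&3&2\\0&0&6&2&1&3\end{pmatrix}.$$

Here $P$ is a triangle, and $\|a_j-a_k\|_P$ is the total variation distance between normalized columns. Hence $\tau_{\rm id}=1/3$.

At $\tau=\sqrt3/6$, the set $S_4$ contains $z=(3,1+\sqrt3,2)$ and $z'=(3,1,2+\sqrt3)$, up to a common scale. Let $C(v_1,v_2,v_3)=(v_3,v_1,v_2)$, which permutes the classes as $4\to5\to6\to4$. Send $z$ from class 4 to class 5 with weight $1+\sqrt3$, and $z'$ from class 4 to class 6 with weight 1. Include the cyclic images of both moves and normalize. Since

$$(1+\sqrt3)(z-C^{-1}z)+(z'-Cz')=0,$$

the exchange is balanced. Therefore $\tau_{\rm fl}\le\sqrt3/6<\tau_{\rm id}$.

### 5.2 Matching Lower Bounds

**Theorem 8.** *The following hold with uniform $\pi$ and uniform $c$.*

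*(a) For infinitely many $K$, there is $\Theta$ with $\tau_{\rm id}\ge1/216$ and $\tau_{\rm fl}\le1/(9\ln K)$. Moreover, in some problem with noise at most $1/(9\ln K)$, a classifier attains all ideal flood levels and has excess risk at least $1/16$.*

*(b) For infinitely many $M$, there is $\Theta$ with $0<\tau_{\rm fl}\le50\,\tau_{\rm id}/\sqrt M$.*

In (a), the noise tends to zero while the identifiable level stays bounded away from zero. Yet no function of the partial risks can prefer $g^\star$ to the bad classifier. This covers all reweightings, flooding, and PRR with any levels. It also covers surrogate losses when both classifiers output one fixed score vector per label. It does not cover methods that estimate $z(x)$ and then test which $S_k$ contains it.

## 6. Conclusion

We characterized when ideal flood levels determine the Bayes classifier. The worst-case loss in noise tolerance has order $\ln K$ in the number of classes and $\sqrt M$ in the number of U sets. Our two lower bounds use different class priors, so the optimal joint dependence on $K$ and $M$ remains open. We also do not claim that the dependence on $\Delta_c$ in Theorem 7 is optimal.

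## Appendix A. Proof of Theorem 2

We first describe how to build problems. Take finitely many probability vectors $\eta^e$, each with an entry at least $1/(1+\tau)$, and weights $F_e\ge0$. Choose $\rho>0$ with $\rho\sum_eF_e\eta^e\le\pi$ coordinatewise. Assign test mass $\rho F_e$ and posterior $\eta^e$ to disjoint regions, and put the remaining mass of each class on a region of its own. This problem has priors $\pi$ and noise at most $\tau$. Every point of $S_j$ is of the form $\sum_k\eta_ka_k$ with $\eta_j\ge1/(1+\tau)$, so it can be realized in this way.

*Identifiability.* If $a_j-a_k=\sum_i\xi_ia_i$, applying $c^\top$ gives $\sum_i\xi_i=0$. Hence

$$\|a_j-a_k\|_P\le\tau\iff a_j-a_k\in\tau(P-P)\iff S_j\cap S_k\ne\emptyset.$$

The U densities determine $p=\sum_mc_mq_m$ and thus $z(x)$. If the $S_k$ are disjoint, $z(x)$ determines $g^\star(x)$. Otherwise, two admissible posteriors with different modes give the same $z$. Place them on two regions of equal mass. Swapping them preserves $\pi$ and every $q_m$, but changes $g^\star$.

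*The equivalence.* Let $w_k$ be the columns of $W$. Every exchange satisfies

$$\sum_k\langle w_k,D_k\rangle=\sum_{j\ne k}F_{jk}\langle w_j-w_k,z_{jk}\rangle. \tag{6}$$

By (3) and (6), statement 3 implies 2. Clearly 2 implies 1.

Given a balanced exchange, realize each $z_{jk}$ on a region of mass $\rho F_{jk}$. Let $g=k$ on that region and $g=g^\star$ elsewhere. By (3), $g$ attains the ideal levels. So 1 implies 4.

Finally, the residual matrices $(D_1,\dots,D_K)$ form the compact convex set

$$\mathcal D=\operatorname{conv}\{z(e_j-e_k)^\top:j\ne k,\ z\in S_j\}.$$

If $0\notin\mathcal D$, some linear functional is positive on $\mathcal D$. So 4 implies 3. ∎

## Appendix B. Proof of Lemma 4

For a scalar or vector function $f$, write $\mathcal V(f)=\sum_{j,k}F_{jk}\|f(j)-f(k)\|$. Define the Markov generator

$$(Lf)(k)=\mu_k^{-1}\sum_jF_{jk}\,(f(j)-f(k)).$$

Since the marginals of $F$ agree, $\mu$ is stationary. The adjoint $L^*$ in $L^2(\mu)$ has the same form with $F$ transposed. Put

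$$h_t(j,k)=\frac{e^{tL}(j,k)}{\mu_k},\qquad\alpha_i(t)=\mathcal V(h_t(\cdot,i)),\qquad\beta_i(t)=\mathcal V(h_t(i,\cdot)).$$

*Step 1: entropy.* The function $f_t=h_t(\cdot,i)$ is a probability density with respect to $\mu$ and solves $\partial_tf_t=Lf_t$. For $t>0$ it is positive exactly on the communicating class of $i$. By stationarity, no mass of $F$ joins different communicating classes, so we may restrict the next sums to that class. Equality of the marginals gives

$$-\frac{d}{dt}\sum_k\mu_kf_t(k)\ln f_t(k)=\sum_{j,k}F_{jk}f_t(j)\ln\frac{f_t(j)}{f_t(k)}\ge\frac12\alpha_i(t)^2.$$

The last step is Pinsker's inequality for the probability distributions $F_{jk}f_t(j)$ and $F_{jk}f_t(k)$ on pairs. The differentiated sum starts at $\ln(1/\mu_i)$ and stays non-negative. The same argument with $L^*$ applies to $h_t(i,\cdot)$. Thus

$$\int_0^\infty\alpha_i^2\,dt\le2\ln\frac1{\mu_i},\qquad\int_0^\infty\beta_i^2\,dt\le2\ln\frac1{\mu_i}. \tag{7}$$

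*Step 2: decomposition.* Let $U_k=\sum_lF_{kl}u_{kl}-\sum_jF_{jk}u_{jk}$. Then $E_k=-\mu_k(La)(k)+\tau U_k$. Hence, for $T\ge0$,

$$a=e^{2TL}a+2\int_0^Te^{2tL}(E/\mu)\,dt-2\tau\int_0^Te^{2tL}(U/\mu)\,dt. \tag{8}$$

Also, $(e^{2tL}f)(j)=\sum_i\mu_ih_t(j,i)(e^{tL}f)(i)$, so

$$\mathcal V(e^{2tL}f)\le\sum_i\mu_i\alpha_i(t)\,\|(e^{tL}f)(i)\|. \tag{9}$$

*Step 3: the three terms.* Fix $T_0>0$. By (7), some $T\le T_0$ satisfies $\sum_i\mu_i\alpha_i(T)^2\le2\Lambda/T_0$. Since $\|(e^{TL}a)(i)\|\le1/2$, (9) and Cauchy–Schwarz give

$$\mathcal V(e^{2TL}a)\le\sqrt{\Lambda/(2T_0)}.$$

Next, $e^{2tL}(E/\mu)=\sum_kh_{2t}(\cdot,k)E_k$. By (7) and Cauchy–Schwarz, the second term of (8) contributes at most

$$\sum_k\|E_k\|\int_0^{2T}\alpha_k\,dt\le2\sqrt{T_0\Lambda}\,\sum_k\|E_k\|.$$

For the third term,

$$(e^{tL}(U/\mu))(i)=\sum_{j,k}F_{jk}\,\big(h_t(i,j)-h_t(i,k)\big)\,u_{jk},$$

which has norm at most $\beta_i(t)/2$. By (9) and (7), this term contributes at most

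$$\tau\sum_i\mu_i\int_0^\infty\alpha_i\beta_i\,dt\le2\tau H(\mu).$$

Adding the three bounds and taking the infimum over $T_0$ gives

$$\mathcal V(a)\le2\tau H(\mu)+\Big(4\sqrt2\,\Lambda\sum_k\|E_k\|\Big)^{1/2}.$$

Since $4\sqrt2<6$, the lemma follows. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 5

Statement 3 of Theorem 2 makes the $S_k$ disjoint, so $\tau_{\rm fl}\le\tau_{\rm id}$.

*The logarithmic bound.* Suppose that $\tau$ is not floodable, and take a balanced exchange. Applying $c^\top$ to $D_k=0$ shows that $F$ has equal marginals. Write $(1+\tau)z_{jk}=a_j+\tau u_{jk}$ with $u_{jk}\in P$. Points of $P$ have $\|\cdot\|_P\le1/2$. Lemma 4, applied on the support of $\mu$ with $E=0$, gives $\Delta_P\le2\tau\ln K$.

*The rank bound.* Let $d=r-1$. By John's theorem, the $d$-dimensional space spanned by $P-P$ has a Euclidean norm with $|v|\le\|v\|_P\le\sqrt d\,|v|$. Thus $P$ has Euclidean diameter at most 1. By Jung's theorem, it lies in a ball of radius $\sqrt{d/(2d+2)}$.

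The sets $a_k+\tau P$ therefore lie in balls of radius $\tau\sqrt{d/(2d+2)}$ whose centers are at least $\Delta_P/\sqrt d$ apart. If $\tau d\sqrt{2/(d+1)}<\Delta_P$, these balls are disjoint and lie inside the Voronoi cells of their centers. Voronoi cells are defined by comparing affine functions. After rescaling by $1/(1+\tau)$, we obtain affine functions separating the $S_k$. On the hyperplane $c^\top z=1$, affine functions are restrictions of linear ones. So statement 3 of Theorem 2 holds. ∎

*Corollary 5.* Suppose that no such functions exist. Append a coordinate equal to 1 to every point of the balls, and repeat the separation argument of Appendix A. It gives a loop-free $F$ with equal marginals and vectors $\|v_{jk}\|\le1$ such that

$$\sum_lF_{kl}(x_k+v_{kl})=\sum_jF_{jk}(x_j+v_{jk})\quad\text{for all }k. \tag{10}$$

For small $\gamma>0$, apply Lemma 4 with $a_j=\gamma x_j$, $u_{jk}=v_{jk}/2$ and $\tau=2\gamma$. Some pair then has distance at most $4\ln K$, a contradiction.

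Conversely, (10) with equal marginals rules out separating affine functions, as in (6). Part (a) of Appendix F constructs $N$ points at distances at least $(\ln N)/12$ that satisfy (10) with $\|v_{jk}\|=1/2$. Scaling by 2 proves the last claim. ∎

## Appendix D. Proof of Theorem 6

Both norms satisfy $\|u\|\le1/2$ on $P$ and $|c^\top v|\le2\|v\|$. We claim that every exchange at a level $\tau\le\Delta/(8\ln K)$ has

$$\kappa:=\sum_k\|D_k\|\ge1/B. \tag{11}$$

The outflow minus the inflow at $k$ is $c^\top D_k$. We can therefore equalize the marginals by adding moves between distinct classes, of total weight $\frac12\sum_k|c^\top D_k|\le\kappa$. Let each added move from $j$ carry $a_j\in S_j$, and merge parallel moves by averaging. The sum of the residual norms is now at most $2\kappa$, and the total weight is at least 1.

Rescale the total weight to $1/2$, and add a loop of weight $1/(2K)$ at each class. The residual norms now sum to at most $\kappa$, and $\mu_k\ge1/(2K)$. Each $E_k$ is $1+\tau\le2$ times the residual, so Lemma 4 yields

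$$\Delta/2\le2\tau\ln K+\sqrt{12\kappa\ln(2K)}\le\Delta/4+\sqrt{12\kappa\ln(2K)}.$$

This proves (11), and (4) follows from (3).

For (5), assume $R(g)>0$. Use the exchange at level zero with $F_{jk}=\Pr(y=j,g=k)/R(g)$ and $z_{jk}=a_j$. It satisfies

$$\boldsymbol R_k(g)-(\boldsymbol 1-\theta_{\cdot,k})=\pi_ka_k-\sum_j\Pr(y=j,g=k)\,a_j=R(g)D_k, \tag{12}$$

so (11) applies again.

*Sharpness.* Fix $s\ge2$ and a complete binary tree of depth $\ell$ with $M=2^\ell\ge2s$ leaves. Let $\nu_v$ be the uniform distribution on the leaves below node $v$. For each internal node $v$ with children $v0$ and $v1$, consider

$$\Big(1-\frac i{2s}\Big)\nu_{v0}+\frac i{2s}\,\nu_{v1},\qquad i=0,\dots,2s.$$

The midpoint is $\nu_v$. List the distinct distributions so obtained as $b_1,\dots,b_K$. Then $K\le2s2^\ell\le4^\ell$.

Their minimum total variation distance is $1/(2s)$. This is clear within one segment and between leaves. Otherwise, one of the two is an interior point at some node $v$, and the other belongs to a node that is neither $v$ nor an ancestor of $v$. The second vanishes below one child of $v$, where the first has mass at least $1/(2s)$.

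Start at the midpoint of the root segment, and run a simple random walk in $i$ until it reaches an endpoint. Continue in the same way on the segment of that child, and stop at a leaf. This walk is a martingale with expected length $T=\ell s^2$.

Let $J_{jk}$ be the expected number of steps from $b_k$ to $b_j$, divided by $T$. Put $\pi_j=\sum_kJ_{jk}>0$ and $\pi'_k=\sum_jJ_{jk}$. By symmetry, $\sum_j\pi_jb_j$ is uniform. Thus $a_j=Mb_j$ and $c_m=1/M$ define valid class priors with $\Delta_c=1/(2s)$.

Take separable classes and a classifier with $\Pr(y=j,g=k)=J_{jk}$. Then $R(g)=1$, and (4) coincides with (5). By the martingale property, (12) equals $(\pi_k-\pi'_k)a_k$. Arrivals and departures cancel except at the two ends of the walk, so the norms of these vectors sum to $1/T$. The constant must therefore be at least

$$T=\frac{\ell}{4\Delta_c^2}>\frac{\ln K}{6\Delta_c^2}.\qquad∎$$

## Appendix E. Proof of Theorem 7

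Set $\tau=\Delta_c/(8\ln K)$. By (11) and the minimax theorem, there is $W'$ with $|w'_{m,k}|\le c_m/2$ and $\langle W',D\rangle\ge1/B$ for all $D\in\mathcal D$. Put $w_{m,k}=B(w'_{m,k}+c_m/2)$. Then

$$0\le w_{m,k}\le Bc_m,\qquad\langle w_j-w_k,\,a_j+\tau a_i\rangle\ge1+\tau\quad\text{for all }i\text{ and }j\ne k.$$

Take any solution of these linear inequalities.

Fix $g\in\mathcal G$ with $\rho=\Pr(g\ne g^\star)$. To a sample point $x$ from set $m$, assign

$$\xi=\frac{w_{m,g^\star(x)}-w_{m,g(x)}}{c_m}\in[-B,B].$$

These $n$ variables are independent, and their sum is $n(\widehat R_W(g)-\widehat R_W(g^\star))$. By (3) and (6), $\sum\mathbb E\xi\ge n\rho$. Since $p=\sum_mc_mq_m$, we also have $\sum\mathbb E\xi^2\le nB^2\rho$.

Let $\lambda=1/(2B^2)$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we obtain

$$\Pr\Big(\sum\xi\le0\Big)\le\mathbb E\,e^{-\lambda\sum\xi}\le e^{-n\rho(\lambda-\lambda^2B^2)}=e^{-n\rho/(4B^2)}.$$

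A union bound over those $g$ with $\rho>4B^2\ln(|\mathcal G|/\delta)/n$ completes the proof. ∎

## Appendix F. Proof of Theorem 8

We first convert point configurations into class priors.

**Lemma 9.** *Equip $\mathbb R^d$ with the $\ell_1$ or $\ell_\infty$ norm. Let $x_1,\dots,x_N$ have norms at most $A$ and pairwise distances at least $\sigma>0$. Suppose that (10) holds for a non-zero, loop-free $F\ge0$ with equal marginals and for vectors $\|v_{jk}\|\le\epsilon$, where $0<\epsilon<3A$. Then there is $\Theta$ with $M=d+1$, and with uniform $\pi$ and $c$, such that*

$$\tau_{\rm id}\ge\frac{\sigma}{6A},\qquad\tau_{\rm fl}\le\frac{\epsilon}{3A}.$$

*Its classes are the $N$ points and the vertices of the ball of radius $3A$.*

*Proof.* Add those vertices to obtain $x_1,\dots,x_K$, with mean $\bar x$. Since $\sigma\le2A$, all pairwise distances are still at least $\sigma$. For small $\gamma>0$, define the injective affine map

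$$\varphi(x)=\boldsymbol 1+\gamma\big(x-\bar x,\ -\boldsymbol 1^\top(x-\bar x)\big)\in\mathbb R^{d+1},$$

and put $\theta_{\cdot,k}=\varphi(x_k)/K$. The rows of $\Theta$ are probability vectors whose average is uniform, and $a_k=\varphi(x_k)$.

The polytope $P$ is the image of the ball of radius $3A$, so $\Delta_P\ge\sigma/(6A)$. At $\tau=\epsilon/(3A)$, the point $z_{jk}=\varphi((x_j+v_{jk})/(1+\tau))$ lies in $S_j$. By (10) and equality of the marginals, these points and the normalized $F$ form a balanced exchange. ∎

**Part (a).** For infinitely many $N$, there is a connected 14-regular graph on $N$ vertices with girth at least $\frac23\log_{13}N$, whose non-zero Laplacian eigenvalues are at least $14-2\sqrt{13}>6$ (Lubotzky et al., 1988). Take $N\ge e^4$ and orient the $7N$ edges.

For adjacent $j,k$, let $\chi_{jk}=-\chi_{kj}\in\mathbb R^{7N}$ be the signed unit vector of their edge. Define the incidence matrix $\partial$ by $\partial e_k=\sum_{l\sim k}\chi_{kl}$, and let $\mathsf L=\partial^\top\partial$ be the Laplacian. We use the $\ell_1$ norm and the points $x_j=\partial\mathsf L^\dagger e_j$.

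*Balance.* We have $\sum_{j\sim k}(x_k-x_j)=\partial\mathsf L^\dagger\mathsf Le_k=\sum_{l\sim k}\chi_{kl}$. So (10) holds with $F$ uniform on adjacent pairs and $v_{jk}=-\chi_{jk}/2$. Thus $\epsilon=1/2$.

*Separation.* The vector $x_j-x_k$ is the unit electrical flow from $j$ to $k$. Its absolute value on an edge $\{i,l\}$ is $|(e_i-e_l)^\top\mathsf L^\dagger(e_j-e_k)|\le1/3$. Being a gradient, the flow is acyclic. It is therefore a convex combination of simple paths that follow its direction, and its $\ell_1$ norm is their mean length.

At most one simple path from $j$ to $k$ is shorter than half the girth, and that path has weight at most $1/3$. The norm is thus at least a third of the girth. We may take $\sigma=(\ln N)/12$.

*Radius.* We use a standard expander estimate (cf. Kelner and Maymounkov, 2011). From $\mathsf L^\dagger e_j=\int_0^\infty(e^{-t\mathsf L}e_j-\boldsymbol 1/N)\,dt$, we get

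$$\|x_j\|_1\le14\int_0^\infty\min\{2,\sqrt Ne^{-6t}\}\,dt\le\tfrac73(1+\ln N)\le3\ln N=:A.$$

Lemma 9 now gives $K=15N$, $\tau_{\rm id}\ge1/216$, and a balanced exchange at $\tau=1/(18\ln N)\le1/(9\ln K)$.

*Excess risk.* The point $z_{jk}$ arises from the posterior with mass $1/(1+\tau)$ on class $j$ and the rest on the added class $-3A\chi_{jk}$. Each added class is used by exactly one ordered pair. The construction of Appendix A with $\rho=1/15$ therefore uses at most mass $1/K$ of each class, and is valid. On the exchanged regions, the resulting classifier predicts a class of posterior zero. Its excess risk is $\rho/(1+\tau)\ge1/16$.

**Part (b).** Let $b\ge2$ be a power of two and $d=b^2$. Let $\mathsf H$ be the symmetric Sylvester–Hadamard matrix of order $d$, so that $\mathsf H^2=b^2I$. Put $Q=I+\mathsf H/(2b)$, whose eigenvalues are $1/2$ and $3/2$.

*Separation.* For a non-zero integer vector $y$,

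$$\|y\|_1\|Qy\|_\infty\ge y^\top Qy\ge\tfrac12\|y\|_2^2\ge\tfrac12\|y\|_1.$$

So non-zero vectors of the lattice $Q\mathbb Z^d$ have $\ell_\infty$ norm at least $1/2$. The lattice contains $3b\mathbb Z^d$, because $3bQ^{-1}=4bI-2\mathsf H$ is integral.

Let $\omega=2\pi/(3b)$, where $\pi$ now denotes the circle constant. The map $y\mapsto(e^{\mathrm i\omega y_m})_m$ sends the lattice onto a finite group $X\subset\mathbb C^d$ under coordinatewise multiplication. We regard $X$ as a subset of $\mathbb R^{2d}$ with the $\ell_\infty$ norm, so $A=1$.

The ratio of two distinct elements of $X$ has a lattice representative $y$ with $1/2\le\|y\|_\infty\le3b/2$. The two elements therefore differ by at least $\omega/\pi$ in some complex coordinate. We may take $\sigma=\omega/(\sqrt2\pi)$.

*Balance.* Put $\phi_{ml}=\omega Q_{ml}$, so that $0<|\phi_{ml}|\le\pi/2$. Let $\zeta_l=(e^{\mathrm i\phi_{ml}})_m\in X$. Each row of $Q$ has squared Euclidean norm at most $9/4$ and $\ell_1$ norm at least $b/2$. Hence

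$$t_m:=\frac{\sum_l(1-\cos\phi_{ml})}{\sum_l|\sin\phi_{ml}|}\le\frac{9\omega^2/8}{\omega b/\pi}=\frac{9\pi\omega}{8b}=:\epsilon<3.$$

For each $x\in X$, each $l$ and each sign, send unit weight from $x$ to $x\zeta_l^{\pm1}$. Let this move carry the point with coordinates $x_m(1\pm\mathrm it_m\operatorname{sgn}\phi_{ml})$, which is within $\epsilon$ of $x$. The marginals are equal, and coordinate $m$ of the residual at $x$ is

$$x_m\sum_l\sum_\pm(1\pm\mathrm it_m\operatorname{sgn}\phi_{ml})(1-e^{\mp\mathrm i\phi_{ml}})=2x_m\sum_l\big(1-\cos\phi_{ml}-t_m|\sin\phi_{ml}|\big)=0.$$

After parallel moves are merged, (10) holds. Lemma 9 gives $M=2b^2+1\le9b^2/4$ and

$$\frac{\tau_{\rm id}}{\tau_{\rm fl}}\ge\frac{\sigma}{2\epsilon}=\frac{4b}{9\sqrt2\,\pi^2}\ge\frac{\sqrt M}{50},$$

where $\tau_{\rm fl}>0$ by Theorem 3. ∎
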